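# One Dimension Count for Six Multimodal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vision-language models can be trained to align paired embeddings, to classify pairs, or to predict one modality from the other in latent or token space. Cheng et al. proved that quadratic surrogates of the first three objectives lead to canonical correlation analysis and the fourth to reduced-rank regression. For Gaussian data, they also gave conditions under which nonlinear encoders cannot do better. How much machinery does this theorem need? We give a short, self-contained proof of the full statement. Each loss is bounded below by a decreasing function of the singular values of one cross-covariance matrix, and a dimension count shows that the spectral encoders maximize all of these values at once. The same argument covers linear and nonlinear encoders, with no series expansion of an encoder and no inversion of a fourth-moment matrix. We also shorten the proofs of their recovery conditions and retrieval ranking, and remove the identifiability hypothesis from the latter.

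## 1 Introduction

Image–text models are commonly trained with four kinds of objective: contrastive alignment, match/no-match prediction, latent-space prediction, and token-space generation. The last two have two directions each, which makes six losses. Cheng et al. [1] showed that their quadratic surrogates have only two solutions: canonical correlation analysis [2] and reduced-rank regression [3]. This is the main theorem of their paper. It is stated in two parts, Proposition 1 for linear encoders and Theorem 1 for nonlinear ones.

Their proof solves the linear problems one family at a time and then treats nonlinear encoders by new arguments. The match loss requires inverting an $m^2\times m^2$ moment matrix, and the nonlinear analysis expands each encoder in a multivariate Hermite series. Other treatments of nonlinear Gaussian alignment also use this series [4–6], and we know of no other proof that covers all six losses. Here we show that one inequality, with its equality case, solves all of these optimization problems.

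This paper contributes:

- A single proof of Proposition 1 and Theorem 1 of [1]. It also covers tied eigenvalues and the boundary case $\rho_m=\rho_1^2$ (Section 2).
- A proof of the recovery conditions of [1, Theorem 3] that compares scalar variances in place of matrix inverses (Section 3.1).
- A proof of the retrieval ranking of [1, Theorem 6] by completing one square. It applies to every quadratic score whose cross term has rank at most $m$ (Section 3.2).

No result of [1] is assumed. Appendix A.2 credits the classical ideas we use.

## 2 One Inequality Solves All Six Losses

Let $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$ be centered, with covariances $\Sigma_{xx},\Sigma_{yy}\succ0$ and cross-covariance $\Sigma_{xy}$. Fix $m\le\min(d_x,d_y)$. *Encoders* are centered functions $f=f(x)$ and $g=g(y)$ with values in $\mathbb R^m$ and $\mathbb E[ff^\top]=\mathbb E[gg^\top]=I_m$. Let $\tilde y$ be a copy of $y$ independent of $(x,y)$, and put $\tilde g=g(\tilde y)$.

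Table 1 lists the losses. The matrices $M,B,V$ are optimized along with the encoders. We call the first four losses *joint*. As in [1], the match loss is considered only for jointly Gaussian $(x,y)$.

**Table 1:** The six surrogates of [1].

| Loss | Surrogate |
|---|---|
| Contrastive | $\mathbb E\Vert f-g\Vert^2$ |
| Match | $\mathbb E(1-f^\top Mg)^2+\mathbb E(f^\top M\tilde g)^2$ |
| Lat $x\to y$ | $\mathbb E\Vert g-Bf\Vert^2$ |
| Lat $y\to x$ | $\mathbb E\Vert f-Bg\Vert^2$ |
| Tok $x\to y$ | $\mathbb E\Vert y-Vf\Vert^2$ |
| Tok $y\to x$ | $\mathbb E\Vert x-Vg\Vert^2$ |

The eigenproblems for the encoder of $x$ are

$$\Sigma_{xy}\Sigma_{yy}^{-1}\Sigma_{yx}w=\rho^2\Sigma_{xx}w\quad\text{(joint)},\qquad \Sigma_{xy}\Sigma_{yx}w=\lambda\Sigma_{xx}w\quad(\text{Tok }x\to y),\tag{1}$$

with $\rho_1\ge\rho_2\ge\cdots\ge0$ and $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Exchanging $x$ and $y$ gives those for the encoder of $y$. A *top-$m$ eigenspace* is the span of $m$ eigenvectors, orthonormal for the relevant covariance, that carry the $m$ largest eigenvalues. It is unique unless the $m$-th eigenvalue ties with the next.

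Take any full singular value decomposition $A:=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}=PDQ^\top$. The *canonical coordinates* $\xi=P^\top\Sigma_{xx}^{-1/2}x$ and $\zeta=Q^\top\Sigma_{yy}^{-1/2}y$ are white and satisfy $\mathbb E[\xi_i\zeta_j]=\rho_i\delta_{ij}$. For the joint losses, the *spectral encoders* are $f=(\xi_i)_{i\le m}$ and $g=(\zeta_i)_{i\le m}$. For a token loss, the spectral encoder is the linear map whose rows are the $m$ eigenvectors described above.

Finally, define the normalized Hermite polynomials by $e^{tu-t^2/2}=\sum_{\ell\ge0}h_\ell(u)t^\ell/\sqrt{\ell!}$. The *block-structured class* of [1] consists of the encoders

$$f=\Phi X,\quad g=\Psi Y,\qquad X_i=h_{\ell_i}(\xi_i),\quad Y_i=h_{\ell_i'}(\zeta_i),\qquad \Phi\Phi^\top=\Psi\Psi^\top=I_m,\tag{2}$$

with arbitrary degrees $\ell_i,\ell'_i\ge1$. Linear encoders are the case in which all degrees equal one.

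**Theorem 1 (Six losses have two solutions).**

1. *Among linear encoders $f=W_xx$, $g=W_yy$, the spectral encoders minimize each loss, and the rows of every optimal encoder span a top-$m$ eigenspace. For a token loss, this concerns only the source encoder.*
2. *Let $(x,y)$ be jointly Gaussian. Among all encoders, the spectral encoders minimize the token losses. They minimize the contrastive and latent losses if and only if $\rho_m\ge\rho_1^2$. If $\rho_m>\rho_1^2$ (for a token loss, if $\lambda_m>0$), every optimal encoder is linear.*
3. *Let $(x,y)$ be jointly Gaussian. The spectral encoders minimize the match loss over the block-structured class, for all values of the $\rho_i$.*

Part 1 is Proposition 1 of [1], and Parts 2 and 3 contain its Theorem 1. The proof is in Appendix A.3.1.

**Takeaway** The spectral encoders maximize each singular value of the cross-covariance between the encoder and its target. The joint losses share a solution because it does not matter which decreasing function of these values one minimizes. The token losses differ only because their target is not whitened.

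## 3 Scalar Variances Determine Recovery and Retrieval

Cheng et al. draw two main consequences from their theorem: conditions under which an objective avoids nuisance, and a ranking of the objectives for retrieval. Both reduce to scalar computations.

### 3.1 A Variance Ratio Gives the Recovery Thresholds

In the entangled-shared model of [1], modality $a\in\{x,y\}$ is the vector

$$Q_a\big((s_c,\ s_e,\ C_as_e+n_a)+\eta_a\big),\tag{3}$$

where $Q_a$ is orthogonal and $C_a\in\mathbb R^{r\times p}$. The vectors $s_c,s_e,n_x,n_y,\eta_x,\eta_y$ are centered and independent. The covariance of $n_a$ is arbitrary, and

$$\operatorname{Cov}(s_c)=\operatorname{diag}(\kappa_i)_{i\le k},\qquad\operatorname{Cov}(s_e)=\operatorname{diag}(\tau_i)_{i\le p},\qquad\operatorname{Cov}(\eta_a)=\operatorname{diag}(\sigma_{a,i}^2)_{i\le k+p+r},$$

with $\kappa_i>0$ and $\tau_1\ge\dots\ge\tau_p>0$. Put $\varepsilon_a=\|C_a\|_2$, assume $\nu_a:=\min_{j>k}\sigma_{a,j}^2>0$, and define

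$$\beta_i^a=\frac{\kappa_i}{\sqrt{\kappa_i+\sigma_{a,i}^2}},\qquad v_a=(1+\varepsilon_a^2)\tau_1,\qquad\gamma_a=\frac{v_a}{v_a+\nu_a}.$$

Call a linear encoder $W_a$ *clean* if $W_aQ_a$ vanishes outside its first $k$ columns. A subscript $[m]$ denotes the $m$-th largest value over $i\le k$.

**Theorem 2 (Recovery thresholds).** *Let $m\le k$. Every optimal linear encoder trained by a loss is clean under the corresponding condition:*

$$\begin{aligned}
\text{joint:}&\quad\gamma_x\gamma_y<\big((\beta^x\beta^y/\kappa)_{[m]}\big)^2,\\
\text{Tok }x\to y:&\quad\gamma_xv_y<\big((\beta^x)^2\big)_{[m]},\\
\text{Tok }y\to x:&\quad\gamma_yv_x<\big((\beta^y)^2\big)_{[m]}.
\end{aligned}$$

*If a condition fails, some model with the same $\kappa_i,\sigma^2_{a,i}$ for $i\le k$ and the same $\tau_1,\varepsilon_a,\nu_a$ has an optimal encoder that is not clean.*

Since $v_a=\nu_a\gamma_a/(1-\gamma_a)$, this is Theorem 3 of [1]. The proof is in Appendix A.3.2.

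### 3.2 Latent Prediction Is Optimal Among Low-Rank Quadratic Scores

Let $q(x,y)$ be a score, with smaller values indicating a better match. For the query $x$, define

$$\Delta=q(x,\tilde y)-q(x,y),\qquad\operatorname{SNR}(q)=\mathbb E\Delta\big/\sqrt{\operatorname{Var}\Delta},$$

with $0/0=0$. The scores compared in [1] use optimal linear encoders and heads. They are $-f^\top Mg$ for match and the squared norms in Table 1 for the other losses. Each is a quadratic form in $(x,y)$ whose cross term has rank at most $m$.

**Theorem 3 (Optimal retrieval score).** *Let $(x,y)$ be jointly Gaussian. Every quadratic form $q(x,y)$ whose cross term has rank at most $m$ satisfies*

$$\operatorname{SNR}(q)\le\Big(\frac12\sum_{i\le m}\rho_i^2\Big)^{1/2},$$

*and the score of Lat $y\to x$ attains equality. Exchanging $x$ and $y$ gives the statement for the query $y$.*

The proof is in Appendix A.3.3. Theorem 6 of [1] is the special case in which the data follow (3), the optimal encoders are clean-coordinate identifiable, and $q$ is one of the six scores.

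**Takeaway** Recovery is decided by how much of a non-clean feature's variance can come from the shared factor. The retrieval advantage of query-matched latent prediction holds whether or not recovery succeeds.

## 4 Conclusion & Limitations

The reduction of six losses to two eigenproblems follows from one dimension count. Nonlinear encoders add only two short Gaussian computations.

Like the original theorem, ours concerns population optima of quadratic surrogates, and Theorem 3 ranks SNR rather than Recall@1. We do not revisit the other results of [1], such as its multihead and hard-negative variants.

The restriction in Part 3 of Theorem 1 cannot simply be deleted. For scalar $x,y$ with correlation tending to one, the choice $f=\operatorname{sign}x$, $g=\operatorname{sign}y$, $M=1/2$ has match loss tending to $1/2$. By (A3) below, linear encoders have loss at least $3/4$.

## References

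[1] Y.-A. Cheng, S. Chen, Z. Lu, X. Yu, G. Dhimoïla, and T. Serre. A unified spectral theory of multimodal losses. *NeurIPS*, 2026.

[2] H. Hotelling. Relations between two sets of variates. *Biometrika*, 28:321–377, 1936.

[3] A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5:248–264, 1975.

[4] Z. Han, S. Matthes, and H. Shen. Provable affine identifiability of nonlinear CCA under latent distributional priors. arXiv:2510.04758, 2025.

[5] Z. Han, S. Matthes, and H. Shen. Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785, 2026.

[6] D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

[7] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21:364–379, 1941.

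[8] H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika*, 44:289–292, 1957.

[9] T. Michaeli, W. Wang, and K. Livescu. Nonparametric canonical correlation analysis. *ICML*, 2016.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[11] N. Papadatos and T. Xifara. A simple method for obtaining the maximal correlation coefficient and related characterizations. arXiv:1204.1632, 2012.

[12] A. Makur and L. Zheng. Polynomial spectral decomposition of conditional expectation operators. *Allerton Conference*, 2016.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] I. Kamai, H. Van Assel, A. Regev, H. B. Perets, and R. Balestriero. When to align, when to predict: A phase diagram for multimodal learning. arXiv:2606.11190, 2026.

[15] C. R. Baker. Optimum quadratic detection of a random vector in Gaussian noise. *IEEE Transactions on Communication Technology*, 14:802–805, 1966.

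[16] M. Sun, Y. Yuan, J. Huang, and R. Han. When does dense retrieval need asymmetric geometry? A bias-variance theory of shared and dual projections. arXiv:2609.32488, 2026.

[17] Y. Mroueh, E. Marcheret, and V. Goel. Asymmetrically weighted CCA and hierarchical kernel sentence embedding for image & text retrieval. arXiv:1511.06267, 2015.

# Appendix

## A.1 Background

From linear algebra we use the singular value decomposition, the finite-dimensional spectral theorem, and the Cauchy–Schwarz inequality. We also use three standard facts about centered Gaussian variables:

- Uncorrelated jointly Gaussian vectors are independent.
- A scalar Gaussian $Z$ has $\mathbb Ee^Z=e^{\operatorname{Var}(Z)/2}$.
- Polynomials in a standard Gaussian vector $\xi$ are dense in $L^2(\xi)$. Indeed, if $u$ is orthogonal to all of them, the entire function $t\mapsto\mathbb E[ue^{t^\top\xi}]$ has zero Taylor series, so $u=0$ by uniqueness of Fourier transforms.

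## A.2 Related Work

**Nonlinear correlation of Gaussian variables.** The optimality of linear features for $m=1$ goes back to Gebelein [7] and Lancaster [8]. The description of nonlinear canonical correlation by a conditional expectation operator is also standard; see [9]. Han et al. [4, 5] use the condition that the smallest retained correlation exceeds $\rho_1^2$, and Klindt et al. [6] treat equal correlations. These works are the closest to the contrastive case of Theorem 1.

**Sources of our tools.** Lemma 1 is singular value interlacing, proved by the Courant–Fischer dimension count [10]. The bound in Lemma 2 is classical. Its proof by leading coefficients adapts the polynomial regression method of Papadatos and Xifara [11]; see also [12]. Lemma 3 uses the generating function behind Wick's formula [13].

**Recovery and retrieval.** Kamai et al. [14] give a related linear comparison of alignment and prediction. Maximizing an SNR over quadratic statistics is an old problem in detection theory [15], and Sun et al. [16] optimize a related separation criterion over low-rank bilinear scores. Mroueh et al. [17] found empirically that canonical correlations should weight the candidate side in retrieval.

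**What we keep from [1] and what we remove.** The statements, the least-squares reductions, and the optimal match value come from [1]. So does the idea that Hermite features can only increase the fourth moments in the match loss. That paper also invokes interlacing for matrices. Our simplification is to apply it once, with its equality case, to an arbitrary space of features, and to bound the match loss directly. Table A1 shows the effect.

**Table A1:** Steps in equations (A1)–(A75) of [1] and their replacements.

| Step | In [1] | Here |
|---|---|---|
| Linear optima | Von Neumann's inequality, interlacing, and Rayleigh–Ritz, all cited | Lemma 1, proved |
| Nonlinear contrastive and latent | Hermite series, Bessel's inequality, a rearrangement bound, two separate estimates | Lemma 1 and one leading coefficient |
| Nonlinear token | Hermite coefficients and a second decomposition | Lemma 1 and linearity of $\mathbb E[y\mid x]$ |
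| Match head | An $m^2\times m^2$ inverse, commutation matrices, Sherman–Morrison | Cauchy–Schwarz |
| Fourth moments | Separate linear and nonlinear computations, and a product formula for Hermite polynomials | One variance computation and two terms of an exponential |

## A.3 Proofs

### A.3.1 Proof of Theorem 1

**Shared notation.** A *feature* is a centered square-integrable function of one modality, with inner product $\langle u,v\rangle=\mathbb E[uv]$. An encoder is thus an orthonormal $m$-tuple of features. By symmetry, we treat only the direction $x\to y$ and characterize only $f$.

Put $C=\mathbb E[fg^\top]$ for a joint loss and $C=\mathbb E[fy^\top]$ for the token loss. Let $c_1\ge\dots\ge c_m\ge0$ be the singular values of $C$.

We say that a bounded operator $T:\mathcal F\to\mathcal G$ between Hilbert spaces has *leading singular values* $\theta_1\ge\dots\ge\theta_m\ge0$ if there are orthonormal $e_1,\dots,e_m$ such that $T^*Te_i=\theta_i^2e_i$, and $\|Tu\|\le\theta_m\|u\|$ for all $u$ orthogonal to them.

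**Lemma 1 (Dimension count).** *For such a $T$, let $(f_i)_{i\le m}$ and $(g_i)_{i\le m}$ be orthonormal systems with $\langle Tf_i,g_j\rangle=c_i\delta_{ij}$, where $c_1\ge\dots\ge c_m\ge0$. Then $c_i\le\theta_i$ for all $i$. If equality holds for all $i$, then $T^*Tf_i=\theta_i^2f_i$ for all $i$.*

*Proof.* Fix $i$, and let $n<i$ be the number of $\theta_j$ that exceed $\theta_i$. The subspace $\mathcal H=\{e_1,\dots,e_n\}^\perp$ is invariant under $T^*T$, and $\|Tu\|\le\theta_i\|u\|$ on it. Its codimension is less than $i$, so it contains a unit vector $u=\sum_{j\le i}\alpha_jf_j$. Then

$$c_i\le\sum_{j\le i}\alpha_j^2c_j=\Big\langle Tu,\sum_{j\le i}\alpha_jg_j\Big\rangle\le\|Tu\|\le\theta_i.$$

For the equality case, use induction on $i$. The vectors $f_1,\dots,f_n$ are eigenvectors with eigenvalues above $\theta_i^2$, so they lie in $\mathcal H^\perp$ and therefore span it. Hence $f_i\in\mathcal H$. Since $\|Tf_i\|\ge c_i=\theta_i$, the quadratic form of $\theta_i^2I-T^*T$ vanishes at $f_i$. This operator is positive semidefinite on $\mathcal H$, so it annihilates $f_i$. □

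**Lemma 2 (Nonlinear features).** *Let $(x,y)$ be jointly Gaussian. If $u\in L^2(x)$ is orthogonal to all affine functions of $x$, then $\|\mathbb E[u\mid y]\|\le\rho_1^2\|u\|$.*

*Proof.* The operator $Ku=\mathbb E[\mathbb E[u\mid y]\mid x]$ is self-adjoint, with $\langle u,Ku\rangle=\|\mathbb E[u\mid y]\|^2$. The vector $\xi-D\zeta$ is independent of $\zeta$, and $\zeta-D^\top\xi$ is independent of $\xi$. Conditioning twice therefore gives

$$K\prod_i\xi_i^{j_i}=\prod_i(\rho_i^2\xi_i)^{j_i}+\text{terms of lower degree}.$$

So $K$ preserves the polynomials of degree at most $n$, for each $n$. Being self-adjoint, it also preserves the subspace of those orthogonal to the affine functions. An eigenvector in this finite-dimensional subspace has degree at least two. Comparing the coefficient of one of its top-degree monomials shows that its eigenvalue is $\prod_i\rho_i^{2j_i}\le\rho_1^4$. This proves the bound for polynomials. For general $u$, approximate by polynomials and subtract their affine projections. □

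**Lemma 3 (Hermite pairs).** *Let $u,v$ be jointly Gaussian and standard, with correlation $\rho\ge0$. For $\ell,\ell'\ge1$, the variables $X=h_\ell(u)$ and $Y=h_{\ell'}(v)$ are centered with unit variance. Their correlation $r$ lies in $[0,\rho]$, and $\operatorname{Var}(XY)\ge1+r^2$, with equality if $\ell=\ell'=1$.*

*Proof.* Write $G_t(u)=e^{tu-t^2/2}$. The Gaussian moment generating function gives

$$\mathbb E[G_s(u)G_t(v)]=e^{\rho st},\qquad\mathbb E[G_s(u)G_{s'}(u)G_t(v)G_{t'}(v)]=e^{ss'+tt'}\,e^{\rho(s+s')(t+t')}.$$

The first identity says that $\mathbb E[h_i(u)h_j(v)]=\delta_{ij}\rho^i$ for $i,j\ge0$. This gives the means, the range of $r$, and, on taking $v=u$, the variances.

In the second identity, the coefficient of $(ss')^\ell(tt')^{\ell'}$ on the left is $\mathbb E[X^2Y^2]/(\ell!\,\ell'!)$. Both factors on the right have nonnegative coefficients. Keeping only the terms $1+2\rho^2ss'tt'$ of the last factor gives

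$$\mathbb E[X^2Y^2]\ge1+2\ell\ell'\rho^2\ge1+2r^2.$$

If $\ell=\ell'=1$, no other term contributes and $r=\rho$. □

We now bound each loss in terms of the $c_i$.

**Contrastive alignment.** Writing $C$ as a sum of $m$ rank-one matrices of norms $c_i$ shows that $\operatorname{tr}C\le\sum_ic_i$. Hence

$$\mathbb E\|f-g\|^2=2m-2\operatorname{tr}C\ge2m-2\sum_ic_i,\tag{A1}$$

with equality when $C=\operatorname{diag}(c_i)$.

**Latent-space prediction and token-space generation.** For the target $z=g$ or $z=y$,

$$\mathbb E\|z-Bf\|^2=\mathbb E\|z\|^2-\|C\|_F^2+\|B-C^\top\|_F^2\ge\mathbb E\|z\|^2-\sum_ic_i^2,\tag{A2}$$

with equality at $B=C^\top$. In both cases $\mathbb E\|z\|^2$ does not depend on the encoders.

**Match/no-match prediction.** Let $f,g$ be as in (2), which includes the linear case. Rotating $f$ and $g$ and absorbing the rotations into $M$, we may assume $C=\operatorname{diag}(c_i)$. The matrix $R=\mathbb E[XY^\top]$ is rectangular diagonal, with entries $r_i\in[0,\rho_i]$, and $C=\Phi R\Psi^\top$. The score is $S=f^\top Mg=X^\top NY$, where $N=\Phi^\top M\Psi$.

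Variables with different indices are centered and independent, so $X_iY_j$ and $X_kY_l$ are uncorrelated unless $\{i,j\}=\{k,l\}$. Reading out-of-range entries as zero and using Lemma 3,

$$\begin{aligned}
\operatorname{Var}S&=\sum_iN_{ii}^2\operatorname{Var}(X_iY_i)+\sum_{i\ne j}\big(N_{ij}^2+r_ir_jN_{ij}N_{ji}\big)\\
&\ge\|N\|_F^2+\operatorname{tr}\big((NR^\top)^2\big)=\|M\|_F^2+\operatorname{tr}\big((MC^\top)^2\big)\\
&=\sum_{i,j}\big(M_{ij}^2+c_ic_jM_{ij}M_{ji}\big)\ge\sum_i(1+c_i^2)M_{ii}^2,
\end{aligned}$$

where the last step uses $c_i\le1$. Also $\mathbb ES=\sum_ic_iM_{ii}$ and $\mathbb E(f^\top M\tilde g)^2=\|M\|_F^2$. Therefore

$$\mathcal L_{\rm match}=(1-\mathbb ES)^2+\operatorname{Var}S+\|M\|_F^2\ge(1-\mathbb ES)^2+\sum_i(2+c_i^2)M_{ii}^2.$$

Applying Cauchy–Schwarz to $1=(1-\mathbb ES)+\sum_ic_iM_{ii}$ now gives

$$\mathcal L_{\rm match}\ge\frac1{1+J},\qquad J=\sum_i\frac{c_i^2}{2+c_i^2}.\tag{A3}$$

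For linear encoders, every step is an equality when $M$ is diagonal with $M_{ii}=c_i/\big((2+c_i^2)(1+J)\big)$.

**Optimizing the encoders.** The bounds (A1)–(A3) are strictly decreasing in each $c_i$. The spectral encoders attain them, with $c_i=\rho_i$ for the joint losses and $c_i=\sqrt{\lambda_i}$ for the token loss. It remains to show that no admissible encoder has a larger $c_i$.

Let $\mathcal F$ and $\mathcal G$ be closed spaces of features containing the coordinates of $f$ and $g$. For a joint loss, let $T:\mathcal F\to\mathcal G$ be the orthogonal projection, so that $\langle Tu,v\rangle=\mathbb E[uv]$. For the token loss, take instead $\mathcal G=\mathbb R^{d_y}$ and $Tu=\mathbb E[uy]$. In both cases, a singular value decomposition of $C$ gives systems as in Lemma 1, the first being a rotation of $f$. The three parts of the theorem correspond to three choices of spaces.

*Part 1: linear features.* In the orthonormal bases $\Sigma_{xx}^{-1/2}x$ and $\Sigma_{yy}^{-1/2}y$, the joint operator has matrix $A^\top$. With the standard basis of $\mathbb R^{d_y}$, the token operator has matrix $\Sigma_{yx}\Sigma_{xx}^{-1/2}$. So $\theta_i=\rho_i$ or $\sqrt{\lambda_i}$, and the eigenvalue equation of $T^*T$ for the feature $w^\top x$ is exactly (1). Lemma 1 gives $c_i\le\theta_i$, so the spectral encoders are optimal. By strict monotonicity, every optimum has $c_i=\theta_i$ for all $i$. The equality case then identifies its row space.

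*Part 2: all features.* Conditional expectations of linear features are linear. Hence $T^*T$ acts on linear features as in Part 1 and preserves their orthogonal complement. On that complement, the joint operator $Tu=\mathbb E[u\mid y]$ has norm at most $\rho_1^2$ by Lemma 2. The token operator $Tu=\mathbb E[u\,\mathbb E[y\mid x]]$ vanishes there.

The leading singular values are therefore those of Part 1, provided $\rho_m\ge\rho_1^2$ in the joint case, and Lemma 1 applies as before. If $\rho_m>\rho_1^2$, or $\lambda_m>0$ for the token loss, every eigenvector with eigenvalue at least $\theta_m^2$ is linear. By the equality case, so is every optimal encoder.

If instead $\rho_m<\rho_1^2$, replace $(\xi_m,\zeta_m)$ by $(h_2(\xi_1),h_2(\zeta_1))$. Then $C=\operatorname{diag}(\rho_1,\dots,\rho_{m-1},\rho_1^2)$, which strictly lowers the contrastive and latent losses.

*Part 3: the spans of the $X_i$ and of the $Y_i$.* For any choice of degrees, $T$ has matrix $R^\top$. Since $0\le r_j\le\rho_j$ for all $j$, its $i$-th singular value is at most $\rho_i$. Lemma 1 gives $c_i\le\rho_i$, so the spectral encoders, which belong to the class, are optimal. □

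### A.3.2 Proof of Theorem 2

**Setup.** An orthogonal change of coordinates lets us take $Q_x=Q_y=I$. The first $k$ coordinates of either modality are uncorrelated with the remaining coordinates of both. The operator $T$ of Part 1 therefore splits into a clean block and a non-clean block. The clean block is diagonal, with singular values $\beta_i^x\beta_i^y/\kappa_i$ for the joint losses and $\beta_i^x$ for Tok $x\to y$.

**Sufficiency.** Let $u_a$ be a linear combination of the non-clean coordinates of modality $a$, with unit coefficient vector $(w_a,w_a')\in\mathbb R^p\times\mathbb R^r$. It is the sum of a signal $(w_a+C_a^\top w_a')^\top s_e$ and an independent remainder of variance at least $\nu_a$. Since

$$\|w_a+C_a^\top w_a'\|\le\|w_a\|+\varepsilon_a\|w_a'\|\le\sqrt{1+\varepsilon_a^2},$$

the signal has variance at most $v_a$. It thus accounts for at most the fraction $\gamma_a$ of $\operatorname{Var}u_a$. Only the signals contribute to $\operatorname{Cov}(u_x,u_y)$, so Cauchy–Schwarz gives

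$$\frac{\operatorname{Cov}(u_x,u_y)^2}{\operatorname{Var}u_x\operatorname{Var}u_y}\le\gamma_x\gamma_y,\qquad\frac{\operatorname{Cov}(u_x,u_y)^2}{\operatorname{Var}u_x}\le\gamma_xv_y.\tag{A4}$$

The suprema of the left sides are the squared norms of the non-clean block in the joint and token cases. Under the stated condition, the top $m$ eigenvalues of $T^*T$ all exceed this squared norm. Their eigenvectors then have no non-clean component, and Theorem 1 shows that every optimal encoder is clean.

**Worst-case necessity.** Take Gaussian factors and noise, $n_a=0$, $\sigma_{a,j}^2=\nu_a$ for $j>k$, and $C_a=\varepsilon_a\mathbf e_1\mathbf e_1^\top$, where $\mathbf e_1$ denotes a first standard basis vector. Choose $(w_a,w_a')$ proportional to $(\mathbf e_1,\varepsilon_a\mathbf e_1)$. The signal is then $\sqrt{1+\varepsilon_a^2}\,s_{e,1}$ and the remainder has variance $\nu_a$, so both bounds in (A4) are attained.

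If the condition fails, fewer than $m$ singular values of $T$ exceed the norm of the non-clean block. A top singular direction of that block can therefore be included in a spectral encoder, which is optimal and not clean. Exchanging $x$ and $y$ gives the remaining claims. □

### A.3.3 Proof of Theorem 3

**Reduction to one coordinate.** By the rank assumption, we can write

$$q=q_0(x)-2f^\top Nz+z^\top Hz,$$

where $f$ is a linear encoder of $x$ and $z\in\mathbb R^{d_y}$ is a whitening of $y$. Rotate both so that $\mathbb E[f_iz_j]=c_i\delta_{ij}$, with $c_1\ge\dots\ge c_m\ge0$. Lemma 1 gives $c_i\le\rho_i$. For $i>m$, put $f_i=c_i=N_{ii}=0$.

The term $q_0(x)$ cancels in $\Delta$, and the diagonal entries of $N$ and $H$ contribute $\sum_i\Delta_i$, where

$$\Delta_i=(z_i-\tilde z_i)\big(2N_{ii}f_i-H_{ii}(z_i+\tilde z_i)\big).$$

The triples $(f_i,z_i,\tilde z_i)$ are independent and symmetric in law. Every other monomial of $\Delta$ changes sign when a suitable triple is negated, whereas no $\Delta_i$ does. These monomials therefore have mean zero and are uncorrelated with $\sum_i\Delta_i$, so their sum can only add variance.

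**Completing the square.** Centered jointly Gaussian $U,V$ satisfy $\operatorname{Var}(UV)=\mathbb EU^2\,\mathbb EV^2+(\mathbb E[UV])^2$, by rescaling the equality case of Lemma 3. Hence $\mathbb E\Delta_i=2N_{ii}c_i$ and

$$\begin{aligned}
\operatorname{Var}\Delta_i&=2\big(4N_{ii}^2-4N_{ii}H_{ii}c_i+2H_{ii}^2\big)+4N_{ii}^2c_i^2\\
&=8N_{ii}^2+4(H_{ii}-N_{ii}c_i)^2.
\end{aligned}\tag{A5}$$

So $\operatorname{Var}\Delta\ge8\sum_iN_{ii}^2$, and Cauchy–Schwarz gives

$$(\mathbb E\Delta)^2\le4\sum_iN_{ii}^2\sum_ic_i^2\le\frac12\operatorname{Var}(\Delta)\sum_{i\le m}\rho_i^2.$$

**Equality.** At any linear optimum of Lat $y\to x$, the proof of Theorem 1 gives $C=B=\operatorname{diag}(\rho_i)_{i\le m}$ after rotating the encoders. The score is then $\sum_{i\le m}(f_i-\rho_ig_i)^2$. It has no off-diagonal terms, and (A5) applies with $z_i=g_i$, $N_{ii}=c_i=\rho_i$, and $H_{ii}=\rho_i^2$. Thus $\mathbb E\Delta=2\sum_{i\le m}\rho_i^2$ and $\operatorname{Var}\Delta=8\sum_{i\le m}\rho_i^2$, which attains the bound. □
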